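# BROWNIAN NOISE RESTORES UNIQUENESS FOR FIRST ORDER, BUT NOT FOR SECOND ORDER, STATE-DEPENDENT SWEEPING BY $C^{1,1}$ SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sweeping process whose moving set depends on the state with a Lipschitz constant $L<1$ may have several solutions. We prove that, in $\mathbb R^d$, an additive Brownian forcing restores pathwise uniqueness for every $L<1$, provided that the sets satisfy uniform inner and outer ball conditions. No differentiability in the state is assumed. The solution is strong, and the explicit catching-up algorithm converges to it in probability. Examples in $\mathbb R^3$ show that strong solutions may fail to exist if either ball condition is weakened to a subsmoothness condition of any order less than two. They may also fail to exist for the second order process, even when both ball conditions hold.

*2020 Mathematics Subject Classification.* Primary 34A60, 60H10; Secondary 49J52, 60H50.

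*Key words and phrases.* State-dependent sweeping process, second order sweeping process, subsmooth set, regularization by noise, oblique reflection.

## 1. Introduction

We study in $\mathbb R^d$, on an interval $I=[0,T]$, the stochastic differential inclusion

$$(\mathcal{SP}_W)\quad\begin{cases}dX_t\in-N\big(C(t,X_t,q_t);X_t\big)+g(t,X_t,q_t)\,dt+dW_t,\\ X_t\in C(t,X_t,q_t),\qquad q_t=q_0+\int_0^tX_s\,ds,\\ X_0=x_0.\end{cases}$$

Here $N$ is the normal cone, $g$ is a force and $W$ is a $d$-dimensional Brownian motion. The multimapping $C$ is Lipschitz in the state for the Hausdorff-Pompeiu distance, with a constant $L<1$ in the variable $X$. If the data do not depend on $q$, this is a first order state-dependent sweeping process. If $C=C(t,q)$, it is a second order process for the position $q$, with normal cone at the velocity $X$.

Without noise, these two extensions of Moreau's process [18] go back to Kunze and Monteiro Marques [15] and to Castaing [7]. First order existence under the condition $L<1$ was carried over from convex sets to prox-regular sets in [8] and to subsmooth sets in [12]. Aissous, Nacry and Nguyen [1] treat both orders through one mixed inclusion, solved by an explicit catching-up algorithm. Their work is our starting point.

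All these results rest on compactness, and they give neither uniqueness nor convergence of the whole algorithm. In fact uniqueness is false in general. The uniqueness theorems of Brokate, Krejčí and Schnabel [6] and of Krejčí, Monteiro and Recupero [14] need smooth sets, together with a smooth dependence on the state which makes the normal vector Lipschitz.

With noise, well-posedness is known for prox-regular sets which do not depend on the state, by the work of Bernicot and Venel [5] and of Garrido, Kazi-Tani and Vilches [10]. We ask whether noise makes the state-dependent problem well posed under the Lipschitz hypothesis of the existence theory. The answer separates cases which that theory treats alike.

- If $C=C(t,x)$ and the sets satisfy uniform inner and outer ball conditions, there is a pathwise unique strong solution for **every** $L<1$. The algorithm converges to it in probability (Theorem 4.2). The force is assumed bounded and Lipschitz, and $C$ may be $1/2$-Hölder in time.
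- Neither ball condition can be weakened to an order less than two. In $\mathbb R^3$ there may be no strong solution, even for convex sets of class $C^{1,\gamma}$ for all $\gamma<1$ and for arbitrarily small $L$ (Theorem 4.6).
- The second order process in $\mathbb R^3$ may have no strong solution, even with both ball conditions and an arbitrarily small Lipschitz constant (Theorem 5.1).

In the first case, $X$ is a Brownian motion with oblique reflection in the set $\{x:x\in C(t,x)\}$. This set is only a Lipschitz domain, whose constant may blow up as $L\uparrow1$, and the direction of reflection is only $1/2$-Hölder. The pathwise uniqueness theorems of Dupuis and Ishii [9] and of Lundström and Önskog [17] allow nonsmooth domains, but use directions which are twice differentiable in space. Bass and Burdzy [3] treat normal reflection in $C^{1,\gamma}$ domains with $\gamma>1/2$. Corners can destroy pathwise uniqueness [4]. Our main tool, Theorem 3.1, handles an arbitrary Lipschitz graph at the exponent $1/2$ itself.

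As in [3], we remove the reflection by a change of variables of Zvonkin's type [20] and compare two solutions through a pointwise bound on its derivative. Differentiating along the direction of reflection is a classical device for oblique derivative problems [16]. On a steep graph it gives only a small Hölder exponent. The new step is to bound second derivatives by survival probabilities, and then to control these along a trajectory by counting its long excursions. The counterexamples use infinitely many stages accumulating at the initial time, an idea due to Tsirelson [19]. See Hess-Childs and Rowan [13] for sharp examples of pathwise nonuniqueness for unconstrained equations with additive noise.

Section 2 defines the sets and the solutions, and proves weak existence. Section 3 deals with oblique reflection. The first order process is treated in Section 4 and the second order one in Section 5.

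## 2. Notation and preliminaries

Let $d\ge2$. We write $x=(x',x_d)\in\mathbb R^{d-1}\times\mathbb R$, and $e_1,\dots,e_d$ is the canonical basis. The symbols $\operatorname{haus}$, $\operatorname{bd}$ and $\operatorname{Proj}$ denote the Hausdorff-Pompeiu distance, the boundary and the set of nearest points. Space-time points $p=(t,x)$ are measured by
$$\|p\|:=|t|^{1/2}+|x|,$$
and $p+v:=(t,x+v)$ for $v\in\mathbb R^d$. The letter $c$ stands for positive constants which may change from line to line. Brownian motions are defined on $\mathbb R_+$, filtrations satisfy the usual conditions, and $\mathbb E_s:=\mathbb E[\,\cdot\,|\mathcal F_s]$.

### 2.1. Sets which are subsmooth on both sides

**Definition 2.1.** Let $\gamma\in\,]0,1]$ and $\kappa>0$. A nonempty closed set $S$ is *$(\gamma,\kappa)$-smooth* if for each $z\in\operatorname{bd}S$ there is a unit vector $\nu=\nu_S(z)$ such that
$$\langle\nu,y-z\rangle\ge-\kappa|y-z|^{1+\gamma}\quad\text{for all }y\in S,\tag{2.1}$$
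$$\langle\nu,y-z\rangle\le\kappa|y-z|^{1+\gamma}\quad\text{for all }y\notin S.\tag{2.2}$$

Inequality (2.1) is uniform subsmoothness [2] of order $1+\gamma$. For $\gamma=1$, (2.1) and (2.2) are the outer and inner ball conditions with radius $1/(2\kappa)$. The epigraph of a function whose gradient is $\gamma$-Hölder with constant $\kappa$ is $(\gamma,\kappa)$-smooth.

**Lemma 2.2.** *Let $S_1,S_2$ be $(\gamma,\kappa)$-smooth, $z_i\in\operatorname{bd}S_i$ and $\nu_i=\nu_{S_i}(z_i)$. If $\operatorname{haus}(S_1,S_2)+|z_1-z_2|\le\varepsilon$, then*
$$|\nu_1-\nu_2|\le(2+8\kappa)\,\varepsilon^{\gamma/(1+\gamma)}.$$

*Proof.* We may assume that $0<\varepsilon\le1$. Put $s:=\varepsilon^{1/(1+\gamma)}$ and $a:=|\nu_1-\nu_2|/2$. There is nothing to prove unless $a>\kappa s^\gamma$. In that case let $e:=(\nu_1-\nu_2)/(2a)$, so that $\langle\nu_1,e\rangle=a=-\langle\nu_2,e\rangle$. By (2.2), $z_1+se\in S_1$. Hence some $y\in S_2$ satisfies $|y-z_2-se|\le\varepsilon$. Then (2.1) gives $-as+\varepsilon\ge-\kappa(2s)^{1+\gamma}$, so $a\le(1+4\kappa)s^\gamma$. □

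In particular $\nu_S$ is uniquely defined and continuous. The Fréchet and Clarke normal cones at $z\in\operatorname{bd}S$ both equal $-\mathbb R_+\nu_S(z)$.

### 2.2. Solutions and the catching-up algorithm

We use the following hypotheses.

**(H1)** All the sets $C(t,x,q)$ are $(\gamma,\kappa)$-smooth, with the same $\gamma$ and $\kappa$.

**(H2)** For some $L\in[0,1[$ and $K,L'\ge0$,
$$\operatorname{haus}\big(C(t_1,x_1,q_1),C(t_2,x_2,q_2)\big)\le K|t_1-t_2|^{1/2}+L|x_1-x_2|+L'|q_1-q_2|.$$

**(H3)** The mapping $g$ is bounded, continuous, and Lipschitz in $(x,q)$ uniformly in $t$. Moreover $x_0\in C(0,x_0,q_0)$.

The set $\{(t,x,q,z):z\in\operatorname{bd}C(t,x,q)\}$ is closed, because (2.1) passes to the limit. The normal vector is continuous on this set by Lemma 2.2.

Let $w$ be a continuous input with $w(0)=0$. A continuous mapping $x$, with $q(t):=q_0+\int_0^tx$, is a *trajectory for $w$* if $x(t)\in C(t,x(t),q(t))$ for all $t$ and
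$$x(t)=x_0+w(t)+\int_0^tg(s,x(s),q(s))\,ds+\int_0^t\nu(s)\,d\lambda(s).$$
Here $\lambda$ is continuous and nondecreasing, $d\lambda$ is carried by the times at which $x(s)\in\operatorname{bd}C(s,x(s),q(s))$, and $\nu(s)$ is the corresponding inward normal.

A *weak solution* of $(\mathcal{SP}_W)$ is an adapted process, on some filtered space carrying a Brownian motion $W$, which is almost surely a trajectory for $W$. It is *strong* if it is adapted to the augmented filtration of $W$. *Pathwise uniqueness* means that two weak solutions with the same filtration and the same $W$ coincide almost surely.

Put $\Delta:=T/n$ and $t_k:=k\Delta$. Following [1], consider the explicit scheme
$$x_{k+1}\in\operatorname{Proj}_{C_k}(x_k+a_k),\qquad q_{k+1}:=q_k+\Delta x_k,\tag{2.3}$$
where $C_k:=C(t_k,x_k,q_k)$ and $a_k:=w(t_{k+1})-w(t_k)+\Delta g(t_k,x_k,q_k)$. Nearest points are selected in a Borel way. Let $X^n$ be the piecewise affine interpolation obtained for $w=W$.

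**Proposition 2.3.** *Assume (H1)–(H3). Then a weak solution exists, and every uniform limit in probability of a subsequence of $(X^n)$ is a strong solution. If pathwise uniqueness holds, the whole sequence converges uniformly in probability.*

*Proof.* Let $w$ range over a compact set of inputs. Write $x_{k+1}=x_k+a_k+\lambda_k\nu_k$, where $\lambda_k\ge0$, and $\nu_k=\nu_{C_k}(x_{k+1})$ when $\lambda_k>0$. Fix $R\ge1$ and consider the indices before $|x_k|$ first exceeds $R$. With $C_{-1}:=C_0$ we have $x_k\in C_{k-1}$, so $\lambda_k\le|a_k|+\operatorname{haus}(C_{k-1},C_k)$. For $k\ge1$,
$$\operatorname{haus}(C_{k-1},C_k)\le L(|a_{k-1}|+\lambda_{k-1})+K\sqrt\Delta+L'R\Delta.$$
Since $L<1$, it follows that $|a_k|+\lambda_k+\operatorname{haus}(C_{k-1},C_k)\le\sigma_n$ with $\sigma_n\to0$.

For $k\le m$ put $\Lambda:=\lambda_k+\dots+\lambda_m$ and
$$o:=\sigma_n+\sqrt{t_m-t_k}+R(t_m-t_k)+\max_{k\le i\le m}|a_k+\dots+a_i|.$$
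For $k\le i\le m$ we have $|x_{i+1}-x_k|\le\Lambda+o$ and $\operatorname{haus}(C_{k-1},C_i)\le L\Lambda+co$. If $\lambda_m>0$, Lemma 2.2 and (2.1) give
$$\big(1-c(\Lambda+o)^{\gamma/(1+\gamma)}\big)\Lambda-o\le\langle\nu_m,x_{m+1}-x_k\rangle\le L\Lambda+co+c(\Lambda+o)^{1+\gamma}.$$
Hence there are $c_0>0$ and $\varepsilon_0\in\,]0,1]$, independent of $R$, such that $\Lambda+o\le\varepsilon_0$ implies $\Lambda\le c_0o$. As $\lambda_m\le o$, induction on $m$ shows that
$$\Lambda\le c_0o\quad\text{whenever }(c_0+2)o\le\varepsilon_0.\tag{2.4}$$

Thus, for large $n$, the scheme moves by at most $1$ in a time $\theta/R$, where $\theta>0$ does not depend on $R$. Since $\sum_R1/R=\infty$, it is uniformly bounded on $I$. By (2.4), the interpolations of $x_k$ and of $\sum_{i<k}\lambda_i$ are relatively compact. If the inputs converge, every limit is a trajectory, by the closedness and continuity noted after (H3).

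Consequently the laws of $(X^n,X^m,W)$ are tight. Since $X^n_t$ depends only on $W$ up to time $t+T/n$, every limit as $n,m\to\infty$ is a pair of weak solutions for the filtration generated by the limiting triple. Under pathwise uniqueness the two coincide, so $(X^n)$ is Cauchy in probability. This is the argument of [11]. Finally, a limit in probability is a trajectory for $W$ and is adapted to its filtration. □

## 3. Oblique reflection in a Lipschitz setting

Let $\phi:\mathbb R_+\times\mathbb R^{d-1}\to\mathbb R$ and $\beta:\mathbb R_+\times\mathbb R^{d-1}\to\mathbb R^{d-1}$. We regard them as functions of $p=(t,x)$ which do not depend on $x_d$, and we set
$$\delta(p):=x_d-\phi(t,x'),\qquad b:=(\beta,1),\qquad D:=\{\delta>0\},\qquad\Sigma:=\{\delta=0\}.$$
In the next statement $M$ is arbitrary. The smallness of $\beta$ will be obtained in Section 4 by rescaling.

**Theorem 3.1.** *For every $M\ge1$ there is $\eta=\eta(M,d)>0$ with the following property. Assume that:*

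(i) *$\phi$ and $\delta$ are $M$-Lipschitz for $\|\cdot\|$;*

(ii) *$|\beta|\le\eta$, $|\beta(p_1)-\beta(p_2)|\le\eta\|p_1-p_2\|^{1/2}$, and $\beta=0$ for $t\ge1$;*

(iii) *$\tau\le1$ is a stopping time, and $X,Y$ are continuous adapted processes with $X_0=Y_0$. On $[0,\tau]$,*
$$dX=dW+g^Xdt+b(t,X)\,d\ell^X,\qquad\delta(t,X)\ge0,\qquad\delta(t,X)\,d\ell^X=0,$$
*where $\ell^X$ is continuous, adapted and nondecreasing, and likewise for $Y$;*

(iv) *$g^X,g^Y$ are bounded and progressively measurable, and $Z:=X-Y$ satisfies $|g^X_t-g^Y_t|\le c\big(|Z_t|+\int_0^t|Z_s|ds\big)$ on $[0,\tau]$.*

*Then $X=Y$ on $[0,\tau]$ almost surely.*

*Proof.* We take $\eta\le1/(2M)$ and reduce it twice below. Let $\mathcal L:=\partial_t+\frac12\Delta$, and let $D^k$ denote spatial derivatives. We use the classical interior estimate: if $\mathcal Lu=0$ on $\{p+(s,y):s\ge0,\ \|(s,y)\|\le r\}$, then $|D^ku(p)|\le cr^{-k}\sup|u|$, the supremum being taken on this set.

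For $p_1,p_2\in\overline D$, $\rho:=\|p_1-p_2\|$ and $\varepsilon\ge0$, the *$\varepsilon$-bridge* is the polygonal line through
$$p_1+\varepsilon e_d,\quad p_1+(\varepsilon+2M\rho)e_d,\quad p_2+(\varepsilon+2M\rho)e_d,\quad p_2+\varepsilon e_d.$$
We have $\delta\ge\rho$ on its middle side. Each of its points $p$ satisfies, for $i=1$ or $i=2$,
$$\delta(p)\ge\delta(p_i)+\varepsilon\quad\text{and}\quad\|p-p_i\|\le3\delta(p).\tag{3.1}$$

**Step 1. Survival of a free Brownian motion.**

Let $B$ be a Brownian motion, $\mathbf B_s:=(s,B_s)$, and
$$\theta_p:=\inf\{s\ge0:\delta(p+\mathbf B_s)\le0\},\qquad N_p:=\sup_{s\le\theta_p}\|\mathbf B_s\|.$$
By (i),
$$\|p_1-p\|\le r\ \Longrightarrow\ \theta_{p_1}\le\theta_{p+Mre_d}.\tag{3.2}$$

When $\|\mathbf B\|$ first reaches a level $\rho\ge\delta(p)$, we have $\delta(p+\mathbf B)\le2M\rho$. Consider the increment of $B$ over the next $\rho^2$ units of time. With a probability depending only on $M$ and $d$, it stays of norm at most $6M\rho$ and ends at a vector $y$ with $y_d\le-4M\rho$ and $|y'|\le\rho$. In that case the motion leaves $D$ before $\|\mathbf B\|$ reaches $9M\rho$. By the strong Markov property, there is $\alpha=\alpha(M,d)\in\,]0,1/4]$ such that
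$$\mathbb P(N_p>R)\le c\big(\delta(p)/R\big)^{2\alpha},\qquad\text{hence}\qquad\mathbb EN_p^\alpha\le c\,\delta(p)^\alpha.\tag{3.3}$$

**Step 2. Construction of a mapping $U$ which removes the reflection.**

Let $\mathcal C$ be the Banach space of bounded $\alpha$-Hölder functions on $\Sigma$ which vanish for $t\ge1$. For $h\in\mathcal C$ of norm at most $1$, put $u(p):=\mathbb Eh(p+\mathbf B_{\theta_p})$. Then $\mathcal Lu=0$ in $D$. By (3.3), $|u(p)-h(p-\delta(p)e_d)|\le c\delta(p)^\alpha$. Also $|u(p)|\le\mathbb P(\theta_p\le1)\le c\delta(p)^{-2}$. The interior estimate yields
$$|D^ku|\le c\,\delta^{-k}\min(\delta^\alpha,\delta^{-2})\qquad(k\ge1).$$

Hence $v(p):=-\int_0^\infty u(p+ye_d)\,dy$ satisfies $\mathcal Lv=0$, $\partial_dv=u$ and
$$|\nabla v|\le c,\qquad|D^2v|\le c\delta^{\alpha-1},\qquad|D^3v|+|\partial_t\nabla v|\le c\delta^{\alpha-2}.$$
Integration along $0$-bridges shows that $\nabla v$ extends to an $\alpha$-Hölder mapping on $\overline D$, of norm at most $c$. So $\mathcal Th:=\nabla_{x'}v|_\Sigma$ defines a bounded linear operator $\mathcal C\to\mathcal C^{d-1}$.

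For small $\eta$, the contraction principle solves $h_i+\langle\beta,\mathcal Th_i\rangle=-\beta_i$ in $\mathcal C$, for $1\le i<d$. Let $v_i$ correspond to $h_i$, and put $U(t,x):=x'+(v_1,\dots,v_{d-1})(t,x)$. Then $DU$ is bounded and $\alpha$-Hölder on $\overline D$, and
$$\mathcal LU=0\ \text{ in }D,\qquad DU\,b=0\ \text{ on }\Sigma.\tag{3.4}$$
Using $0$-bridges once more, we get for $(t,x),(t,y)\in\overline D$
$$|U(t,x)-U(t,y)-(x'-y')|\le c\eta|x-y|.\tag{3.5}$$

**Step 3. A bound for $D^2U$ by survival times.**

For $p\in\overline D$ and $r,\varepsilon>0$, set
$$\omega(p,r):=r^{1/2}+\mathbb E\big[(\theta_{p+re_d}\wedge1)^{1/4}\big],\qquad\Gamma(p,r):=\int_r^\infty\frac{\omega(p,y)}{y^2}\,dy,$$
and $G_\varepsilon(p):=\Gamma(p,\delta(p)+\varepsilon)$. The function $\omega$ is nondecreasing in $r$. By (3.2) and a change of variable, for $A\ge1$,
$$\omega(p_1,r)\le\omega(p,r+M\|p_1-p\|),\qquad\int_r^\infty\frac{\omega(p,Ay)}{y^2}\,dy\le A\,\Gamma(p,r).\tag{3.6}$$

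Fix $p\in D$ and put $b_0:=b(p)$ and $F:=DU\,b_0$. The mapping $F$ is bounded and continuous, and $\mathcal LF=0$. By (3.4) and (ii), $|F(p_1)|\le c\|p_1-p\|^{1/2}$ for $p_1\in\Sigma$. For $p_1\in D$ we have $F(p_1)=\mathbb EF(p_1+\mathbf B_{\theta_{p_1}\wedge1})$. The Burkholder-Davis-Gundy inequality and (3.2) therefore give
$$|F(p_1)|\le c\|p_1-p\|^{1/2}+c\,\mathbb E\big[(\theta_{p_1}\wedge1)^{1/4}\big]\le c\,\omega(p,M\|p_1-p\|).$$

Since $\delta(p+yb_0)\ge\delta(p)+y/2$, the interior estimate shows that
$$|D^kF(p+yb_0)|\le c\,(\delta(p)+y)^{-k}\,\omega\big(p,3M(\delta(p)+y)\big).$$
Now $D^2U$ tends to zero along this ray, so $D^2U(p)=-\int_0^\infty D^2F(p+yb_0)\,dy$. With (3.6) we obtain
$$|D^2U(p)|\le c\,\Gamma(p,\delta(p)).$$

By (3.1) and (3.6), the right-hand side is at most $c\,(G_\varepsilon(p_1)+G_\varepsilon(p_2))$ on the $\varepsilon$-bridge between $p_1$ and $p_2$. Using the Hölder continuity of $DU$ to reach the ends of the bridge, we conclude that
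$$|DU(t,x)-DU(t,y)|\le c\varepsilon^\alpha+c|x-y|\big(G_\varepsilon(t,x)+G_\varepsilon(t,y)\big).\tag{3.7}$$

**Step 4. Counting long excursions.**

In this step and the next one, $P_t=(t,\widehat X_t)$, $t\ge0$, is any continuous adapted process in $\overline D$ such that
$$d\widehat X=dW+(\widehat\beta_t,1)\,d\ell,\qquad|\widehat\beta_t|\le\eta,\qquad\delta(P_t)\,d\ell=0,\tag{3.8}$$
with $\ell$ continuous, adapted and nondecreasing. A *contact time* is a time at which $P_t\in\Sigma$. Put $\pi_{r,R}(p):=\mathbb P(\theta_{p+re_d}>R^2)$. We claim that for $0<\rho\le r\le R$,
$$\mathbb E_s\int_s^{s+h}\mathbf 1_{\{\delta(P_u)\le\rho\}}\,\pi_{r,R}(P_u)\,du\le c\,\rho r\,\frac{\sqrt h+R}{R}.\tag{3.9}$$

For a time $u$, write $w(a):=W_{u+a}-W_u$ and $m^\pm(a):=w_d(a)\pm M(\sqrt a+|w'(a)|)$. By (i) and (3.8), every shift $\xi\in\mathbb R_+\times\mathbb R^d$ satisfies
$$m^-(a)+\tfrac12(\ell_{u+a}-\ell_u)\le\delta(P_{u+a}+\xi)-\delta(P_u+\xi)\le m^+(a)+\tfrac32(\ell_{u+a}-\ell_u).\tag{3.10}$$
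We draw two consequences with $\xi=0$.

(a) Applying the left inequality at the last contact time gives $\ell_{u+a}-\ell_u\le c(\sqrt a+\sup_{[0,a]}|w|)$. In particular $\mathbb E_u(\ell_{u+a}-\ell_u)\le c\sqrt a$.

(b) If $\delta(P_u)\le\rho$ and $m^+(\rho^2)\le-3\rho$, the right inequality gives $\ell_{u+\rho^2}-\ell_u\ge\rho$.

Consider the event
$$m^+(\rho^2)\le-3\rho,\qquad m^-(2r^2)\ge r,\qquad\sup_{[0,2r^2]}|w|\le A_0r.$$
By scaling and independence of increments, the first two conditions hold together with a probability bounded below uniformly in $\rho\le r$. This remains true of all three if the constant $A_0$ is large. On this event, (3.10) gives $\delta(P_{u+2r^2}+\xi)\ge\delta(P_u+re_d+\xi)$ for all $\xi$. So the conditional probability of no contact during the next $R^2$ units of time is at least $\pi_{r,R}(P_u)$.

Let $E_u$ be the event that
$$\ell_{u+\rho^2}-\ell_u\ge\rho,\qquad\ell_{u+2r^2}-\ell_u\le Ar,$$
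and that $[u+2r^2,u+2r^2+R^2]$ contains no contact time. By (a) and (b), for a suitable constant $A$,
$$\mathbf 1_{\{\delta(P_u)\le\rho\}}\,\pi_{r,R}(P_u)\le c\,\mathbb P(E_u|\mathcal F_u).\tag{3.11}$$

If $E_u$ occurs, associate with $u$ the last contact time $\sigma\le u+2r^2$. Then $\sigma\ge u$, and $]\sigma,\sigma+R^2]$ contains no contact time. Fix $\sigma$, and let $u_0$ be the infimum of the times associated with it. These times form a set of measure at most
$$\frac1\rho\int_{u_0}^\sigma\big(\ell_{(u+\rho^2)\wedge\sigma}-\ell_u\big)\,du\le\rho\,(\ell_\sigma-\ell_{u_0})\le A\rho r.$$

It remains to count the values of $\sigma$, which are more than $R^2$ apart. Let $T_1$ be the first contact time in $[s,\infty[$, and $T_{k+1}$ the first one in $[T_k+R^2,\infty[$. For $u\in[s,s+h]$, the number of values of $\sigma$ is at most $\mathcal N:=\#\{k:T_k\le s+h+2r^2\}$. By (b) at the stopping time $T_k$, the process $\ell$ gains at least $R$ on $[T_k,T_k+R^2]$ with a conditional probability bounded below. Hence, by (a),
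$$R\,\mathbb E_s\mathcal N\le c\,\mathbb E_s(\ell_{s+h+3R^2}-\ell_s)\le c(\sqrt h+R).$$
Together with (3.11), this proves (3.9).

**Step 5. A logarithmic bound.**

We show that for $h\le1$ and $\varepsilon\le1/2$,
$$\mathbb E_s\int_s^{s+h}G_\varepsilon(P_u)^2\,du\le c\big(1+\sqrt h\,\log(1/\varepsilon)\big).\tag{3.12}$$

Write $[F]:=\big(\mathbb E_s\int_s^{s+h}F(P_u)^2du\big)^{1/2}$, and let $\rho\le r\le1$. Integrating the tail of the survival time gives
$$\omega(p,r)\le2r^{1/2}+\int_r^1R^{-1/2}\pi_{r,R}(p)\,dR.$$
On $\{\delta\le\rho\}$ we have $\pi_{r,R}\le c(r/R)^{2\alpha}$ by (3.3). Also $\pi_{r,r}$ is bounded below on $\overline D$ by a positive constant, by scaling and the full support of Wiener measure. Hence (3.9) gives
$$[\mathbf 1_{\delta\le\rho}]^2\le c\rho(\sqrt h+r),\qquad[\mathbf 1_{\delta\le\rho}\pi_{r,R}]^2\le c\Big(\frac rR\Big)^{2\alpha}\rho r\,\frac{\sqrt h+R}R.$$

Two applications of Minkowski's inequality now yield
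$$[\mathbf 1_{\delta\le\rho}\,\omega(\cdot,r)]\le c(\rho r)^{1/2}(h^{1/4}+r^\alpha),\qquad\Big[\mathbf 1_{\delta\le\rho}\int_\rho^1\frac{\omega(\cdot,r)}{r^2}dr\Big]\le c(h^{1/4}+\rho^\alpha).$$
On $\{\rho/2<\delta+\varepsilon\le\rho\}$ we have
$$G_\varepsilon\le2\Gamma(\cdot,\rho)\le6+2\int_\rho^1\omega(\cdot,r)r^{-2}dr,$$
and on $\{\delta+\varepsilon>1\}$ we have $G_\varepsilon\le3$. For dyadic $\rho\in[\varepsilon,1]$ these sets partition $\overline D$. Summing the *squares* of the above bounds proves (3.12).

**Step 6. Comparison of $X$ and $Y$.**

Continue $X$ after $\tau$ with zero drift and vertical reflection, by the one-dimensional Skorokhod formula. By Girsanov's theorem, this process satisfies (3.8) under a probability $\mathbb Q$ such that $\mathbb P(E)\le c\,\mathbb Q(E)^{1/2}$ for all events $E$. Iterating (3.12) over ordered times gives
$$\mathbb E^{\mathbb Q}\Big(\int_s^{s+h}G_\varepsilon(u,X_u)^2du\Big)^6\le c\big(1+\sqrt h\log(1/\varepsilon)\big)^6.$$
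Therefore, for every $a>0$,
$$\limsup_{\varepsilon\downarrow0}\,\mathbb P\Big(\int_s^{s+h}G_\varepsilon(u,X_u)^2du>a\log\frac1\varepsilon\Big)\le c\,a^{-3}h^{3/2}.\tag{3.13}$$
The same holds for $Y$.

Apply Itô's formula to $U(\cdot+ye_d)$ and let $y\downarrow0$. By (3.4), on $[0,\tau]$,
$$dU(t,X_t)=DU(t,X_t)(dW+g^Xdt),$$
and likewise for $Y$. Put
$$\zeta_t:=U(t,X_t)-U(t,Y_t),\qquad\vartheta:=(|Z_d|-M|Z'|)^+.$$
The process $Z$ is continuous and has finite variation. When $Z_d>M|Z'|$, we have $\delta(t,X_t)>0$, so only $Y$ is reflected. This reflection decreases $Z_d-M|Z'|$, because $M\eta<1$. The case $Z_d<-M|Z'|$ is symmetric. Thus $d\vartheta\le c|g^X-g^Y|\,dt$. Moreover, for small $\eta$, (3.5) gives $|Z|\le c(|\zeta|+\vartheta)$.

Set $V_t:=\varepsilon^{2\alpha}+|\zeta_t|^2+\vartheta_t^2+\int_0^t|Z_u|^2du$. By (3.7) and (iv), on $[0,\tau]$ we have $dV\le V\,d\mathcal A+d\mathcal M$, where $\mathcal M$ is a local martingale and
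$$d\mathcal A:=c\big(1+G_\varepsilon(t,X_t)^2+G_\varepsilon(t,Y_t)^2\big)dt.$$

Let $\mathcal E_s$ be the event that $Z=0$ on $[0,s\wedge\tau]$. On $\mathcal E_s$, the nonnegative supermartingale $V_{t\wedge\tau}e^{-(\mathcal A_t-\mathcal A_s)}$, $t\ge s$, starts from $\varepsilon^{2\alpha}$. Hence
$$\mathbb P\big(\mathcal E_s,\ V_{(s+h)\wedge\tau}>\varepsilon^{\alpha/2}\big)\le\varepsilon^{\alpha/2}+\mathbb P\big(\mathcal A_{s+h}-\mathcal A_s>\alpha\log(1/\varepsilon)\big).$$
Letting $\varepsilon\downarrow0$ and using (3.13), we get $\mathbb P(\mathcal E_s\setminus\mathcal E_{s+h})\le ch^{3/2}$. Summing over $n$ intervals of length $h=1/n$ gives $1-\mathbb P(\mathcal E_1)\le cn^{-1/2}$. Since $n$ is arbitrary, the theorem follows. □

## 4. First order state-dependent sweeping process

### 4.1. Well-posedness

The condition $L<1$ is what reduces the problem to Theorem 3.1.

**Lemma 4.1.** *Let $C=C(t,x)$ satisfy (H1) with $\gamma=1$ and (H2). Let $\bar p=(\bar t,\bar x)$ satisfy $\bar x\in\operatorname{bd}C(\bar p)$, with inward normal $e_d$. Near $(\bar t,\bar x')$ there are a Lipschitz function $\phi$ and a $1/2$-Hölder mapping $\beta$, both for $\|\cdot\|$, with $\beta(\bar t,\bar x')=0$, such that for $p=(t,x)$ near $\bar p$:*

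(a) *$x\in C(p)$ if and only if $x_d\ge\phi(t,x')$;*

(b) *$x\in\operatorname{bd}C(p)$ if and only if $x_d=\phi(t,x')$, and then $\nu_{C(p)}(x)$ is a positive multiple of $(\beta(t,x'),1)$.*

*Proof.* Choose $\varepsilon>0$ with $(1+\varepsilon)L<1$, and let $\mathcal V:=\{v\ne0:v_d\ge\varepsilon|v'|\}$. By Lemma 2.2, for $p$ near $\bar p$, all inward normals of $C(p)$ in a small ball around $\bar x$ have a positive inner product with all vectors of $\mathcal V$. By (2.1) and (2.2), a segment in this ball which starts in $C(p)$ and has its direction in $\mathcal V$ lies in the interior of $C(p)$ after its starting point.

Fix a small $a>0$, and take $p$ close to $\bar p$ and $z'$ close to $\bar x'$. The point $(z',\bar x_d-a)$ lies outside $C(p)$, by (2.1) and (H2). The point $(z',\bar x_d+a)$ lies inside, since it is reached by such a segment from a point of $C(p)$ close to $\bar x$. Thus $C(p)$ is locally the epigraph of an $\varepsilon$-Lipschitz function $\psi_p$. After shrinking the neighborhoods, comparison with nearest points gives
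$$|\psi_{p_1}-\psi_{p_2}|\le(1+\varepsilon)\operatorname{haus}(C(p_1),C(p_2)).$$

The function $(t,x)\mapsto x_d-\psi_{(t,x)}(x')$ is therefore Lipschitz, vanishes at $\bar p$, and increases in $x_d$ at a rate at least $1-(1+\varepsilon)L$. Its zero set near $\bar p$ is the graph of a Lipschitz function $\phi$. On this graph put $\beta:=\nu'/\nu_d$, where $\nu:=\nu_{C(t,x)}(x)$. Lemma 2.2 shows that $\beta$ is $1/2$-Hölder. □

We can now prove the main result.

**Theorem 4.2.** *Let $d\ge2$. Assume that $C=C(t,x)$ does not depend on $q$, and that (H1) with $\gamma=1$, (H2) and (H3) hold. Then:*

(a) *pathwise uniqueness holds for $(\mathcal{SP}_W)$;*

(b) *there is a strong solution $X$;*

(c) *the algorithm (2.3) satisfies $\sup_I|X^n-X|\to0$ in probability.*

*Proof.* By Proposition 2.3, it suffices to prove (a).

Take $\bar p$ as in Lemma 4.1, after a rotation, and let $O:=\{\|p-\bar p\|<\varrho\}$. For $|s-\bar t|<\varrho^2$, make the change of variables
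$$(t,x)\mapsto\big((t-s)/(4\varrho^2),\,(x-\bar x)/(2\varrho)\big).$$
It preserves Brownian motion and the Lipschitz constant of $\phi$, and it maps the times of $O$ below $1/2$. The supremum and the Hölder constant of $\beta$ on $O$ become at most $c\varrho^{1/2}$. Extend $\phi$ and $\beta$ by McShane's formula, truncate $\beta$, and multiply it by a cutoff in time. For small $\varrho$, hypotheses (i) and (ii) of Theorem 3.1 then hold. Countably many such neighborhoods $O$ cover the closed set $\{(t,x):x\in\operatorname{bd}C(t,x)\}$.

Let $X,Y$ be two solutions and $\sigma:=\inf\{t:X_t\ne Y_t\}$. Suppose that $\mathbb P(\sigma<T)>0$. On this event $(\sigma,X_\sigma)$ belongs to the above closed set. Otherwise both reactions would vanish for a while, and Gronwall's lemma would contradict the definition of $\sigma$.

Hence there are one of the sets $O$ and a rational $s\ge0$ such that, with positive probability, $s\le\sigma<T$ and $(t,X_t)\in O$ on $[s,\sigma]$. Condition on the $\mathcal F_s$-event $\{s\le\sigma,\ (s,X_s)\in O\}$. Let $\tau$ be the minimum of $T$ and the first time after $s$ at which either solution leaves $O$. After rescaling, (iii) and (iv) hold with $d\ell=\nu_d\,d\lambda$. So $X=Y$ on $[s,\tau]$, although $\sigma<\tau$ with positive probability. This is a contradiction. □

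**Remark 4.3.** Without noise, uniqueness fails under the same hypotheses. In $\mathbb R^2$ put $R(x):=\min(x_1^+,1)^{1/2}$, and let $C(x)$ be the epigraph of
$$z_1\mapsto-\varepsilon R(x)^2\tanh\big((z_1-x_1)/R(x)\big),$$
understood as zero if $R(x)=0$. These sets are $(1,\varepsilon)$-smooth, and $C$ is $2\varepsilon$-Lipschitz. For $g=-e_2$ and $w=0$, motion along $\{x_2=0\}$ near the origin obeys $\dot x_1=\varepsilon(x_1^+)^{1/2}$. This equation has infinitely many solutions starting from zero.

### 4.2. Neither ball condition can be weakened

From now on $d=3$, $T\le1$, $g=0$ and $x_0=q_0=0$. Superscripts denote coordinates of processes. Put
$$\ell^0_t:=\sup_{s\le t}(-W^3_s),\qquad H:=W^3+\ell^0.$$
Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$, supported in $[1,2]$ and equal to $1$ on $[5/4,7/4]$. Set
$$a_k:=e^{-k^2},\qquad\chi_k(t):=\chi(t/a_k),\qquad r_j:=e^{-j^6},\qquad t_j:=3a_{j^2},$$
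$$\mathcal K_j:=\{k:j^2\le k<(j+1)^2\},\qquad\chi^j:=\sum_{k\in\mathcal K_j}\chi_k.$$
The index $j$ is always large. *Stage $j$* is the interval $[t_{j+1},t_j]$, which contains the support of $\chi^j$. It is followed in time by stage $j-1$. In stage $j$ we let $(m,n)=(1,2)$ if $j$ is odd, and $(m,n)=(2,1)$ otherwise.

Let $\mathcal G_j:=\mathcal F_{t_{j+1}}\vee\sigma(W^n)$. For a $\mathcal G_j$-measurable continuous complex function $f$ on stage $j$ with $|f|\le2$, put
$$\Xi_t(f):=\int_{t_{j+1}}^t\chi^jf\,e^{\mathrm iW^m/r_j}\,d\ell^0.$$
We call $f$ *admissible* if it is $2e^{-j}r_j^{-2}$-Lipschitz and $\int\chi_k^2|f|^2dt\ge a_k/2$ for all $k\in\mathcal K_j$. We call an event *rare* if its probability is at most $ce^{-j/c}$, with an absolute constant $c$.

**Lemma 4.4.** *We have $\mathbb E|\Xi_t(f)|^4\le cr_j^2$. Moreover, let $z\in\mathbb R$ and $\Pi>0$ be $\mathcal G_j$-measurable, and put $\Pi_j:=r_j^{1/2}e^{-j^4}$. Then the following event is rare:*
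$$f\text{ is admissible},\qquad\Pi\le\Pi_j,\qquad\operatorname{dist}\big(z+\operatorname{Re}\Xi_{t_j}(f),\Pi\mathbb Z\big)\le e^{-j}\Pi.$$

*Proof.* Write $r=r_j$. By Kac's moment formula, for $s_0<s_1<\dots<s_N$, the measure $\mathbb E_{s_0}[d\ell^0_{s_1}\cdots d\ell^0_{s_N}]$ has the density
$$\mu(s_1)\prod_{1\le i<N}\big(2\pi(s_{i+1}-s_i)\big)^{-1/2},\qquad\mu(s):=\frac{\exp\big(-H_{s_0}^2/(2(s-s_0))\big)}{\sqrt{2\pi(s-s_0)}}.$$
In a fourth moment, averaging over $W^m$ gives a factor at most $\exp\big(-(s_2-s_1+s_4-s_3)/(2r^2)\big)$. Since
$$\int_0^\infty e^{-u/(2r^2)}(2\pi u)^{-1/2}du=r,$$
the first assertion follows.

Write $\Xi_{t_j}(f)=\sum_{k\in\mathcal K_j}e^{\mathrm i\varphi_k}\xi_k$, where
$$\varphi_k:=W^m_{a_k}/r,\qquad\xi_k:=\int\chi_kf\,e^{\mathrm i(W^m-W^m_{a_k})/r}\,d\ell^0.$$
Since $\mathbb EH_t^2=t$, outside a rare event we have $H^2_{3a_{k+1}}\le a_k$ for all $k\in\mathcal K_j$.

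Fix $k$, put $s_0:=3a_{k+1}$ and condition on $\mathcal F_{s_0}\vee\sigma(W^n)$. If $H_{s_0}^2\le a_k$, then $\mu$ is comparable to $a_k^{-1/2}$ on $[a_k,2a_k]$. If $f$ is also admissible, the moment formula gives, for these conditional expectations,
$$\mathbb E|\xi_k|^2=2r\int_{a_k}^{2a_k}\mu\,\big(\chi_k^2|f|^2+O(e^{-j})\big)ds\ge r\sqrt{a_k}/c,\qquad\mathbb E|\xi_k|^4\le cr^2a_k.$$
By the Paley-Zygmund inequality, $|\xi_k|\ge\Pi_j$ with a conditional probability bounded below. There are $2j+1$ successive trials. Hence the event that $f$ is admissible and $\max_k|\xi_k|<\Pi_j$ is rare.

Now condition on $\mathcal G_j$, on $W^3$, and on the increments of $W^m$ inside the intervals $[a_k,3a_k]$. This fixes all the $\xi_k$. The increments over the gaps $[3a_{k+1},a_k]$ remain independent Gaussian variables, with variances at least $a_k/2\ge r$. So the joint density of the $\varphi_k$ modulo $2\pi$ is at most twice the uniform density.

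It thus suffices to treat independent uniform phases. Fix all of them except one for which $|\xi_k|\ge\Pi$. The distance condition then confines the cosine of a uniform angle to a subset of $[-1,1]$ of measure at most $ce^{-j}$. This has probability at most $ce^{-j/2}$. □

The next lemma turns the propagation of a small difference into nonexistence.

**Lemma 4.5.** *Assume that for every trajectory the horizontal reaction vanishes on the intervals $[2t_j/3,t_j]$. Assume also that there are Borel sets $B_j\subset\mathbb R^2$ such that, for large $j$:*

(i) *$B_j$ is at positive distance from $0$ and contains a point of norm at most $4r_j$;*

(ii) *whenever $X,Y$ are adapted trajectories for $W$ and $W+h$, where $h$ is deterministic, horizontal, and constant after $t_{j+1}$, with $|h|\le4r_j$, the event*
$$\{Z'_{t_{j+1}}\in B_j,\ Z'_{t_j}\notin B_{j-1}\},\qquad Z:=Y-X,$$
*is rare.*

*Then there is no strong solution on any interval $[0,T]$ with $T>0$.*

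*Proof.* Suppose that $X=F(W)$ is a strong solution, with $F$ Borel. Let $h_N$ vanish until time $2t_{N+1}/3$, move affinely to the point of $B_N$ given by (i), and remain there after $t_{N+1}$. Then
$$\int|\dot h_N|^2dt\le48r_N^2/t_{N+1}\to0.$$
By the Cameron-Martin theorem, the law of $W+h_N$ is equivalent to Wiener measure and converges to it in total variation.

Hence $Y:=F(W+h_N)$ is an adapted trajectory for $W+h_N$ which agrees with $X$ until time $2t_{N+1}/3$. In particular $Z'_{t_{N+1}}\in B_N$. By Lusin's theorem, $F$ is uniformly continuous on compact sets of Wiener measure arbitrarily close to one. So $Z\to0$ uniformly in probability as $N\to\infty$.

On the other hand, fix a large $j$. Summing the probabilities in (ii) gives $\mathbb P(Z'_{t_{j+1}}\in B_j)\ge1/2$ for all $N>j$. This contradicts (i). □

**Theorem 4.6.** *Let $L\in\,]0,1[$. There is a multimapping $C:[0,1]\times\mathbb R^3\rightrightarrows\mathbb R^3$, with $0\in C(0,0)$, such that:*

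(a) *$C=C(t,x)$ is $L$-Lipschitz in $(t,x)$ and satisfies (H1) for every $\gamma<1$, with $\kappa$ depending on $\gamma$;*

(b) *for $g=0$ and $x_0=0$, problem $(\mathcal{SP}_W)$ has no strong solution on any $[0,T]$ with $0<T\le1$.*

*The values of $C$ can be chosen convex. Alternatively, they can be chosen with convex complements.*

*Proof.* Put $\varepsilon_j:=r_j^{1/2}e^{7j^5}$ and $R_j:=r_j^{1/2}e^{-8j^5}$. Fix a sign, and let $C(t,x)$ be the epigraph of
$$\psi_{t,x}(z'):=\sum_{j\ge j_0}\varepsilon_jR_j\Big(\pm2\log\cosh\frac{z_n-x_n}{R_j}-\chi^j(t)\cos\frac{x_m}{r_j}\,\tanh\frac{z_n-x_n}{R_j}\Big).$$
Since
$$(\pm2\log\cosh y-a\tanh y)''=2(\pm1+a\tanh y)/\cosh^2y,$$
this function is convex or concave according to the sign.

The gradient of the $j$th term has $\gamma$-Hölder constant at most $c\varepsilon_jR_j^{-\gamma}$, which is summable for each $\gamma<1$. The Lipschitz constant of this term in $(t,x)$ is at most
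$$c\big(\varepsilon_j+e^{-j^5}+r_je^{(j+1)^4}\big),$$
which is also summable. So (a) holds for large $j_0$.

We have $\psi_{t,x}(x')=0$, so the constraint reads $x_3\ge0$. By Skorokhod's lemma, $X^3=H$ and the vertical reaction is $\ell^0$. In stage $j$ the other coordinates obey
$$dX^m=dW^m,\qquad dX^n=dW^n+\varepsilon_j\chi^j\cos(X^m/r_j)\,d\ell^0.$$

We apply Lemma 4.5 with
$$B_j:=\{v:\operatorname{dist}(v_m,2\pi r_j\mathbb Z)>2\pi r_je^{-j-1}\}.$$
At time $t_{j+1}$, write $e^{\mathrm i(Y^m-W^m)/r_j}-e^{\mathrm i(X^m-W^m)/r_j}=Af$, with $A\ge0$ and $|f|=1$. The constant function $f$ is admissible, and
$$Z^n_{t_j}=Z^n_{t_{j+1}}+\varepsilon_jA\operatorname{Re}\Xi_{t_j}(f).$$
If $Z'_{t_{j+1}}\in B_j$, then $A\ge e^{-j}$. Since $r_{j-1}\le r_je^{6j^5}$, it follows that $\Pi:=2\pi r_{j-1}/(\varepsilon_jA)\le\Pi_j$. The indices $m$ and $n$ are exchanged in stage $j-1$, so Lemma 4.4 gives (ii) of Lemma 4.5. This proves (b). □

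By Proposition 2.3, these problems have weak solutions, pathwise uniqueness fails, and no subsequence of the catching-up algorithm converges uniformly in probability.

## 5. Second order state-dependent sweeping process

In [1], second order existence is deduced from a first order theorem. Theorem 4.2 admits no such transfer: it lets the force depend on the position, but it becomes false when the moving set does.

**Theorem 5.1.** *Let $\kappa,L'>0$. There is a multimapping $C=C(t,q)$ from $[0,1]\times\mathbb R^3$ into $\mathbb R^3$, with $0\in C(0,0)$, such that:*

(a) *$C$ is $L'$-Lipschitz in $(t,q)$ and has $(1,\kappa)$-smooth values;*

(b) *the second order process*
$$d\dot q_t\in-N\big(C(t,q_t);\dot q_t\big)+dW_t,\qquad q_0=\dot q_0=0,$$
*has a weak solution, but no strong solution on any $[0,T]$ with $0<T\le1$.*

*Proof.* Keep the notation of Subsection 4.2, and let $C(t,q)$ be the epigraph of
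$$\psi_{t,q}(z'):=-\sum_{j\ge j_0}r_j^{7/3}\chi^j(t)\sin\Big(\frac{z_m}{r_j}+\frac{q_n}{r_j^2}\Big).$$
Property (a) holds for large $j_0$, and Proposition 2.3 gives a weak solution.

**Step 1. The reaction during one stage.**

Let $X=\dot q$ be either of the trajectories in Lemma 4.5(ii). Let $\ell$ be its vertical reaction, and write $r=r_j$ and $s_0=t_{j+1}$. Skorokhod's formula $\ell_t=\sup_{s\le t}(\psi_{s,q_s}(X'_s)-W^3_s)^+$ gives
$$|\ell-\ell^0|\le r^{7/3}\quad\text{on }[0,t_j].\tag{5.1}$$

In stage $j$ we have $dX^n=dW^n$. Hence
$$f^X(t):=\exp\Big(\mathrm i\,\frac{X^m_{s_0}-W^m_{s_0}}r+\mathrm i\,\frac{q^n_t}{r^2}\Big)$$
is $\mathcal G_j$-measurable. With $F:=\chi^jf^Xe^{\mathrm iW^m/r}$, the remaining coordinate satisfies
$$X^m_t=X^m_{s_0}+W^m_t-W^m_{s_0}+r^{4/3}\Theta_t,\qquad\Theta_t=\operatorname{Re}\int_{s_0}^tF\,e^{\mathrm ir^{1/3}\Theta}\,d\ell.\tag{5.2}$$
We claim that, outside a rare event,
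$$|\Theta_{t_j}-\operatorname{Re}\Xi_{t_j}(f^X)|\le2r^{3/5}.\tag{5.3}$$

After discarding a rare event, we may assume that $|W|\le e^{-j}/4$ on $[0,t_j]$. We may also assume that $W$ oscillates by at most $\sqrt\Delta\log(1/r)$ on all subintervals of length $\Delta$, for $\Delta=r^{10/3}$ and $\Delta=r^{3/5}$. Then $\ell,\ell^0\le1$ and $|X^n|\le e^{-j}$ on $[0,t_j]$. In particular $f^X$ is $e^{-j}r^{-2}$-Lipschitz.

Cut the stage into blocks of length $\Delta=r^{10/3}$. On each block, $F$ oscillates by at most $cr^{2/3}\log(1/r)$. If $\ell$ or $\ell^0$ increases on a block, (5.1) shows that $H\le3\sqrt\Delta\log(1/r)$ at its left endpoint. Since $\mathbb P(H_t\le y)\le y/\sqrt t$, the expected number of endpoints satisfying this inequality is at most $cr^{-5/3}\log(1/r)$. Outside a rare event their number is therefore at most $r^{-5/3-1/30}$. Freezing $F$ on each of these blocks and using (5.1), we obtain
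$$\sup_t\Big|\int_{s_0}^tF\,d\ell-\Xi_t(f^X)\Big|\le2r^{2/3-1/30}+cr^{2/3}\log(1/r)\le r^{3/5}.\tag{5.4}$$

By the fourth moment bound of Lemma 4.4, we have $|\Xi_t(f^X)|\le r^{3/10}$ at all points of a grid of mesh $r^{3/5}$, except with probability at most $cr^{1/5}$. Between consecutive grid points, $\ell^0$ increases by at most $r^{3/10}\log(1/r)$. Also, by (5.2),
$$\Big|\Theta_t-\operatorname{Re}\int_{s_0}^tF\,d\ell\Big|\le r^{1/3}\sup|\Theta|.$$
These bounds and (5.4) give $\sup|\Theta|\le cr^{3/10}\log(1/r)\le r^{4/15}$. Substituting back proves (5.3).

**Step 2. Propagation of a difference.**

We apply Lemma 4.5 with $B_j:=\{v:|v_n|\ge r_j^{19/10}\}$. Let $f:=f^Y-f^X$. Since $Z^n$ is constant during the stage, there is a phase $\varphi$, independent of $t$, such that
$$|f(t)|^2=2-2\cos\big(\varphi+Z^n_{s_0}\,t/r^2\big).$$
Suppose that $Z'_{s_0}\in B_j$. The frequency is then at least $r^{-1/10}$ in absolute value, so
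$$\int\chi_k^2|f|^2dt\ge a_k-4r^{1/10}\ge a_k/2\qquad(k\in\mathcal K_j).$$
By Step 1, $f$ is admissible outside a rare event.

Apply Lemma 4.4 with $\Pi=\Pi_j$ and $z=r^{-4/3}Z^m_{s_0}$. Using (5.2) and (5.3) for both trajectories, we get, outside a rare event,
$$|Z^m_{t_j}|\ge r^{4/3}\big(e^{-j}\Pi_j-4r^{3/5}\big)\ge r_j^{11/6}e^{-2j^4}\ge r_{j-1}^{19/10}.$$
This says that $Z'_{t_j}\in B_{j-1}$. Lemma 4.5 now excludes strong solutions. □

**Remark 5.2.** Theorem 4.2 gives uniqueness among adapted solutions. We do not prove that, for almost every Brownian path, the deterministic problem with that input has only one trajectory. Nor do we decide whether the examples of Theorems 4.6 and 5.1 have analogues in the plane.
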